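# On Stochastic Sensor Network Scheduling without Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors observe independent linear processes and share a channel that carries one packet per slot. For Gaussian noise, Han, Wu, Mo and Xie gave a stochastic event-based schedule whose minimum mean squared error (MMSE) estimator has a closed-form covariance recursion. We extend this theorem beyond Gaussian noise. Under a suitable trigger, the estimator, the recursion and the transmission probabilities remain exact if the local error covariance is constant and the local innovations are independent mixtures of symmetric log-concave laws. For Gaussian noise, the same argument gives a smaller exact covariance at unchanged transmission probabilities. For innovations of any law with a known bound on the conditional covariance, a trigger using shared dither keeps the excess error covariance within four times the Gaussian recursion, and is at least as likely to stay silent. This holds in every dimension and after every transmission history, and the factor cannot be lowered to one. For scalar, exactly measured processes whose noise may react to the channel history, we obtain a schedule within a factor $4e$ of the finite-horizon minimax cost over all queue schedules.

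## I. Introduction

An event-based sensor informs the estimator even when it sends nothing. To design a schedule around this effect, one must know by how much a silence reduces the error covariance. Conditioning on silence deforms the posterior, so this quantity rarely has a simple form.

For a single sensor, Han et al. [2] introduced a randomized trigger that keeps the posterior Gaussian. Later work covers several sensors on one plant [3], finite-horizon design [4], packet drops [5] and posterior-based triggers [6]. Yu et al. [7] derived exact posteriors for deterministic triggers and compared them with stochastic ones for scalar plants. Bian et al. [8] obtained a closed-form covariance for nonincreasing thresholds on the cumulative innovation. All these results assume Gaussian noise. For other noise, structural results are known in single-sensor unimodal models [9], [10], and bimodal noise can make the linear predictor suboptimal [10]. A constant-factor policy is known for one sensor that pays a price per packet [11].

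The closest work is that of Han, Wu, Mo and Xie [1], where sensors on different processes take turns in a priority queue. Its main theorem gives the exact MMSE estimator and its covariance, and its parameter design rests on that recursion. The proof uses the fact that a Gaussian prior and a Gaussian-shaped trigger give a Gaussian posterior. We know of no earlier extension of the recursion to non-Gaussian noise, either exact or up to a universal factor.

This note makes four contributions.

1. We prove that the main theorem of [1] holds unchanged for independent innovations that are mixtures of symmetric log-concave laws, provided the local error covariance is constant (Theorem 1).
2. In the Gaussian model itself, we reduce the covariance of [1] while keeping an exact recursion and the same law of transmissions (Corollary 1).
3. With shared dither, we prove the recursion up to a factor $4$ for all innovations with bounded conditional covariance (Theorem 2). Observable plants with arbitrary independent noises of finite variance are also covered, with a system-dependent constant (Proposition 1).
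4. For scalar, exactly measured processes with reactive noise, we show that the optimal Gaussian cost equals the finite-horizon minimax cost of queue schedules up to universal factors (Theorems 3 and 4).

The first result builds on unimodality in the sense of Khinchin, Olshen and Savage [12], and Kanter [13]. The third borrows subtractive dither [14], rejection sampling with shared randomness [15], and the recentering of a Gaussian by rejection [16]. The new step is to make the rejection repeatable, so that its loss does not accumulate over consecutive silences.

*Notations:* Symmetric matrices are compared in the semidefinite order, and measures are compared setwise. $X^\dagger$ is the pseudo-inverse of $X$. The density of $\mathcal N(0,\Gamma)$ is $g_\Gamma$, and $F_r$ is the distribution function of $\chi_r^2$. If $X$ has law $\mu$, then $\mu_c$ is the law of $cX$. We drop the indices $i$ and $k$ when they are clear.

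## II. Problem Setup

### A. System Model

For $i=1,\dots,n$, let
$$x_i(k+1)=A_ix_i(k)+\omega_i(k),\qquad y_i(k)=C_ix_i(k)+\nu_i(k),\tag{1}$$
with $x_i(k)\in\mathbb R^{n_i}$. The initial states and noise vectors are independent and centered, with finite covariances $\Pi_i,Q_i,R_i$. Their laws are otherwise arbitrary, and no condition is placed on the spectrum of $A_i$.

Sensor $i$ computes $\hat x_{i,\rm loc}(k)=\mathbb E[x_i(k)\mid Y_i(k)]$, where $Y_i(k)=(y_i(0),\dots,y_i(k))$. Its innovation
$$\delta_i(k)=\hat x_{i,\rm loc}(k)-A_i\hat x_{i,\rm loc}(k-1)$$
has conditional mean zero given the past. We use two assumptions, each involving a known matrix $W_i\ne0$.

**Assumption 1.** The innovation $\delta_i(k)$ is independent of the past and has covariance $W_i$. Its law belongs to the class $\mathcal U$ of mixtures of symmetric log-concave laws. Moreover, $\operatorname{Cov}(x_i(k)\mid Y_i(k))$ equals a constant $\overline P_i$.

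This holds in the steady-state Gaussian model of [1], with $W_i=A_i\overline P_iA_i^\top+Q_i-\overline P_i$. It also holds when the state is measured exactly and the process noise is in $\mathcal U$. Examples are uniform, Laplace, finite-variance Student and scale-contaminated Gaussian noise.

**Assumption 2.** The conditional covariance of $\delta_i(k)$ given the past is at most $W_i$.

This holds for every noise law when the state is measured exactly, with $W_i=Q_i$. It also holds whenever the local error covariance is uniformly bounded.

### B. Scheduling Problem

In each slot $k\ge1$ the sensors form a queue and are *tested* in order. A tested sensor either *transmits* $\hat x_{i,\rm loc}(k)$ or stays *silent*. After a transmission the remaining sensors are *blocked*. The last sensor transmits whenever it is reached. The *record* $H$ lists all outcomes so far, and $H(k)$ is the record at the end of slot $k$. We condition only on records of positive probability.

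In a *queue schedule*, the queue in slot $k$ is a function of $H(k-1)$. Each decision is a function of the record, the sensor's measurements and its own independent random seed. The estimator knows the record and the packets, and may share part of each seed. It starts from $\hat x_i(0)=\hat x_{i,\rm loc}(0)$.

For exactly measured states, Assumption 2 also admits *reactive noise*. This means that $\delta_i(k)=\omega_i(k-1)$ is drawn afresh from a centered law that may depend on $Y_i(k-1)$ and $H(k-1)$.

Put $\tilde x_i(k)=\hat x_{i,\rm loc}(k)-\hat x_i(k)$. The local error is orthogonal to every function of the measurements so far and the seeds. The total mean squared error is therefore the local one plus the excess cost
$$J_T=\sum_{k=1}^T\sum_{i=1}^n\mathbb E\|\tilde x_i(k)\|^2 .\tag{2}$$

### C. Stochastic Event-based Sensor Schedule

A *design* $\theta$ assigns to each $H(k-1)$ a queue and numbers $c_i(k)\in[0,1]$, with $c_i(k)=0$ for the last sensor. A tested sensor always transmits if $c_i(k)=0$ and never transmits if $c_i(k)=1$. Starting from $\Lambda_i(0)=0$, define
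$$\Sigma_i(k)=A_i\Lambda_i(k-1)A_i^\top+W_i,\qquad
\Lambda_i(k)=\begin{cases}0,& i\text{ transmits},\\ \Sigma_i(k),& i\text{ is blocked},\\ c_i(k)^2\Sigma_i(k),& i\text{ is silent}.\end{cases}\tag{3}$$
Let $r_i(k)=\operatorname{rank}\Sigma_i(k)$ and $\beta_i(k)=c_i(k)^{r_i(k)}$. Under the *nominal law* of the record, each tested sensor is silent with conditional probability $\beta_i(k)$. The *nominal cost* $J_T^0(\theta)$ is the expectation of $\sum_{k\le T}\sum_i\operatorname{Tr}\Lambda_i(k)$ under this law.

Theorems 1 and 2 of [1], whose parameter is $\alpha=c^2/(1-c^2)$, can now be stated. In the steady-state Gaussian model, let $\epsilon=\hat x_{\rm loc}(k)-A\hat x(k-1)$, and let a tested sensor stay silent with probability
$$\exp\!\big(-\tfrac12(c^{-2}-1)\,\epsilon^\top\Sigma^\dagger\epsilon\big).\tag{4}$$
Then the record has the nominal law, the MMSE estimate is
$$\hat x_i(k)=\begin{cases}\hat x_{i,\rm loc}(k),& i\text{ transmits},\\ A_i\hat x_i(k-1),&\text{otherwise},\end{cases}\tag{5}$$
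and its conditional error covariance is $\overline P_i+\Lambda_i(k)$.

## III. Optimal and Guaranteed Filtering

The first lemma allows us to treat one sensor at a time.

**Lemma 1.** Under any queue schedule, the data of different sensors (states, measurements and seeds) are independent given the record. The outcome of one sensor's test does not change the conditional law of another sensor's data.

*Proof.* The initial law is a product. Given the record, new data are generated separately for each sensor. Conditioning on the outcome of a test multiplies the joint law by a function of the tested sensor's data alone. Both claims follow by induction. ∎

### A. Unimodal Noise

We use three published facts.

- Linear images and convolutions of log-concave laws are log-concave [17].
- A log-concave law has a log-concave density on the affine hull of its support [17].
- A centered log-concave density $f$ on $\mathbb R^d$ satisfies $f(0)\ge e^{-d}\sup f$ [18].

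By the first fact, $\mathcal U$ is closed under linear maps and independent sums. So is the larger class $\mathcal U'$ of mixtures of centered log-concave laws, which includes skewed laws.

**Lemma 2.** Let $\mu$ have a covariance of rank $r$, and let $0<c\le1$. If $\mu\in\mathcal U$, then $c^r\mu_c\le\mu$. If $\mu\in\mathcal U'$, then $(ce^{c-1})^r\mu_c\le\mu$.

*Proof.* Almost every component of the mixture has a log-concave density $f$ on a linear subspace of dimension $d\le r$. The case $d=0$ is trivial. Otherwise $f(0)\ge\kappa\sup f$, where $\kappa=1$ in the symmetric case and $\kappa=e^{-d}$ in the centered case. Hence
$$f(x)\ge f(x/c)^cf(0)^{1-c}\ge\kappa^{1-c}f(x/c).$$
The scaled component has density $c^{-d}f(x/c)$, so the claim holds for the component with exponent $d$. Since $c\le1$ and $ce^{c-1}\le1$, it also holds with exponent $r$. Now integrate over the components. ∎

**Theorem 1.** Let Assumption 1 hold and fix a design. Use the estimate (5), and let $\mu$ be the law of $\epsilon=\hat x_{\rm loc}(k)-A\hat x(k-1)$ given the record. Let a tested sensor with $c>0$ stay silent with probability
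$$\phi(\epsilon)=\beta\,\frac{d\mu_c}{d\mu}(\epsilon).\tag{6}$$
Then the record has the nominal law, (5) is the MMSE estimate, and its conditional error covariance is exactly $\overline P_i+\Lambda_i(k)$.

The same holds with $\mathcal U'$ in place of $\mathcal U$ if $\beta=c^r$ is replaced throughout by $(ce^{c-1})^r$.

*Proof.* We show by induction that, given the record and the packets, $\tilde x(k)$ has a law in $\mathcal U$ that depends only on the record and has covariance $\Lambda(k)$. This is clear for $k=0$.

We have $\epsilon=A\tilde x(k-1)+\delta(k)$, a sum of conditionally independent terms. Its law $\mu$ is therefore in $\mathcal U$, depends only on the record, and has covariance $\Sigma(k)$. By Lemma 1, the outcomes and packets of other sensors do not alter it. This settles the blocked case. After a transmission, $\tilde x(k)=0$.

At a test, Lemma 2 shows that (6) is well defined and lies in $[0,1]$. For every Borel set $B$,
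$$\Pr\{\epsilon\in B,\ \text{silence}\mid H,\ \text{packets}\}=\int_B\phi\,d\mu=\beta\mu_c(B).$$
Thus silence has probability $\beta$ and leaves the law $\mu_c\in\mathcal U$, whose covariance is $c^2\Sigma(k)$. This completes the induction.

Finally, $x-\hat x=(x-\hat x_{\rm loc})+\tilde x$. Given all measurements so far and all seeds, the first term is centered with covariance $\overline P$, and the second is known. Given the estimator's information, the second is centered with covariance $\Lambda$. Hence $\hat x$ is the conditional mean and the covariance is $\overline P+\Lambda$. The proof for $\mathcal U'$ is identical. ∎

For Gaussian $\mu$, (6) equals (4), so Theorem 1 contains the theorem of [1]. The design problems of [1] involve only (3) and the nominal law. Their solutions therefore keep the same cost under Assumption 1.

**Remark 1.** The estimator never needs $\mu$, but the sensor must evaluate (6). This is easy for Gaussian scale mixtures, where $\delta\sim\mathcal N(0,\sigma^2W)$ given a random $\sigma>0$. The sensor draws $\sigma$ from its law given $\delta$, runs a private copy of (3) with $\sigma^2W$ in place of $W$, and uses the resulting matrix in (4). Given the drawn scales, silence has probability $c^r$ and scales the law of $\epsilon$ by $c$. Averaging over the scales gives the conclusion of Theorem 1.

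Since the posterior no longer has to be Gaussian, we can also improve on [1] in its own model.

**Corollary 1.** In the steady-state Gaussian model, every design has a trigger under which the record has the nominal law, (5) is the MMSE estimate, and the error covariance is $\overline P_i+\widetilde\Lambda_i(k)$. Here $\widetilde\Lambda_i$ obeys (3) with one change. At the first test of sensor $i$ with $0<c<1$ after time zero or after one of its transmissions, the factor $c^2$ is replaced by
$$\kappa=\frac{F_{r+2}(F_r^{-1}(\beta))}{\beta}<c^2 .$$
In particular, $\widetilde\Lambda_i(k)\le\Lambda_i(k)$ along every record.

*Proof.* At such a test, $\epsilon\sim\mathcal N(0,\Sigma)$. Put $v=\epsilon^\top\Sigma^\dagger\epsilon$ and $b=F_r^{-1}(\beta)$, and let the sensor stay silent exactly when $v\le b$. By rotational symmetry and the identity $vF_r'(v)=rF_{r+2}'(v)$, the covariance after silence is $\kappa\Sigma$.

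Let $\phi$ be the function (4). Both $\phi$ and $\mathbf 1_{v\le b}$ have mean $\beta$, so
$$r\beta(c^2-\kappa)=\mathbb E[(\phi-\mathbf 1_{v\le b})(v-b)]>0,$$
because the integrand is positive almost surely.

The truncated Gaussian belongs to $\mathcal U$. We use (6) at all other tests, and the induction of Theorem 1 applies. The ranks are unchanged, since the two recursions sum the same matrices $A^jW(A^j)^\top$ with positive coefficients. ∎

No trigger with a Gaussian posterior can match this at such a test. Indeed, $\beta\,\mathcal N(m,\Lambda')\le\mathcal N(0,\Sigma)$ forces $\det\Lambda'\ge\beta^2\det\Sigma=\det(c^2\Sigma)$ on the range of $\Sigma$, by comparison of the maximal densities.

### B. Arbitrary Noise

Lemma 2 fails for general laws, for example discrete ones. We therefore add a Gaussian dither, so that the error is Gaussian around an offset known to the sensor. A silence will shrink both the Gaussian part and the offset.

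Conditioning on silence also reweights the offsets, which could increase their second moment in some direction. The next lemma chooses the shrinkage of each offset so that it cancels this reweighting.

**Lemma 3.** Let $\Gamma>\Gamma'>0$, $\Psi\ge0$ and $0<t<1$. Put $\Delta=\Gamma-\Gamma'$ and $D=(\det\Gamma'/\det\Gamma)^{1/2}$, and suppose that
$$0<\beta\le D\exp\!\big(-\tfrac12(1-t)^2\operatorname{Tr}[\Delta^{-1}\Psi]\big).\tag{7}$$
For $u\ge0$, the equation
$$De^{-(1-\rho)^2u/2}=\beta t^2/\rho^2\tag{8}$$
has a unique root $\rho(u)\in(0,1)$. Let $w(u)$ be the common value of its two sides.

Let $z$ be measurable for a $\sigma$-field $\mathcal G$, with $\mathbb E[zz^\top]\le\Psi$, and let $\epsilon\sim\mathcal N(z,\Gamma)$ given $\mathcal G$. With $u=z^\top\Delta^{-1}z$ and $\rho=\rho(u)$, define
$$\phi(\epsilon,z)=w(u)\,\frac{g_{\Gamma'}(\epsilon-\rho z)}{g_\Gamma(\epsilon-z)}.\tag{9}$$
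Then $\phi\le1$, and an event $S$ with $\Pr\{S\mid\mathcal G,\epsilon\}=\phi$ has the following properties.

1. $\Pr\{S\mid\mathcal G\}=w(u)\in[\beta t^2,D]$, and $\epsilon\sim\mathcal N(\rho z,\Gamma')$ given $\mathcal G$ and $S$.
2. $\Pr\{S\}\ge\beta$.
3. $\mathbb E[\rho^2zz^\top\mid S]\le t^2\Psi$.

*Proof.* On $[0,1]$, the function $\rho^2De^{-(1-\rho)^2u/2}$ increases strictly from $0$ to $D>\beta t^2$. This gives the root, and (8) gives $\beta t^2<w\le D$.

For all vectors $a,b$,
$$(a+b)^\top(\Gamma'+\Delta)^{-1}(a+b)\le a^\top\Gamma'^{-1}a+b^\top\Delta^{-1}b,$$
as follows from $a^\top X^{-1}a=\max_v(2v^\top a-v^\top Xv)$. Taking $a=\epsilon-\rho z$ and $b=-(1-\rho)z$ gives
$$\frac{g_\Gamma(\epsilon-z)}{g_{\Gamma'}(\epsilon-\rho z)}\ge De^{-(1-\rho)^2u/2}=w(u).$$
Thus $\phi\le1$. Property 1 follows from $\phi\,g_\Gamma(\epsilon-z)=w\,g_{\Gamma'}(\epsilon-\rho z)$.

Eliminating $\rho$ from (8) shows that $w(\cdot)$ is the inverse of
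$$U(w)=2\log(D/w)\,\big(1-t\sqrt{\beta/w}\big)^{-2},\qquad \beta t^2<w\le D .$$
The factor $\log(D/w)$ is nonnegative, decreasing and convex. So is the last factor, because $1-t\sqrt{\beta/w}$ is positive, increasing and concave. Hence $U$ is decreasing and convex, and so is its inverse. By (7),
$$\mathbb E u\le\operatorname{Tr}[\Delta^{-1}\Psi]\le U(\beta).$$
Jensen's inequality now gives $\Pr\{S\}=\mathbb E\,w(u)\ge w(\mathbb Eu)\ge\beta$.

Finally, $w\rho^2=\beta t^2$ for every $z$. Therefore
$$\mathbb E[\rho^2zz^\top\mathbf 1_S]=\beta t^2\,\mathbb E[zz^\top]\le\beta t^2\Psi .$$
Dividing by $\Pr\{S\}\ge\beta$ proves Property 3. ∎

We need (7) with exactly $\beta=c^r$, since any loss would compound over consecutive silences. This is possible if the offset shrinks faster than the Gaussian part.

**Lemma 4.** Let $\Sigma>0$ be $r\times r$, let $0\le\Psi\le\Sigma$, and let $0<c<1$. Set
$$t=c^{4/3},\qquad\Gamma=4\Sigma-2\Psi,\qquad\Gamma'=4c^2\Sigma-2t^2\Psi,\qquad\beta=c^r.\tag{10}$$
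Then $\Gamma>\Gamma'>0$ and (7) holds. Moreover, $D/\beta\le\min\{2^{r/2},c^{-r/3}\}$.

*Proof.* The claims are invariant under congruence, so take $\Sigma=I$ and $\Psi=\operatorname{diag}(\psi_j)$ with $\psi_j\in[0,1]$. Put $s=c^{2/3}$, so that $t=s^2$, and let $p_j(\sigma)=4\sigma^3-2\psi_j\sigma^4$. The diagonal entries of $\Gamma$ and $\Gamma'$ are $p_j(1)$ and $p_j(s)$. Since $p_j'(\sigma)=4\sigma^2(3-2\psi_j\sigma)>0$ on $(0,1]$, we have $\Gamma>\Gamma'>0$.

Apply the Cauchy–Schwarz inequality to $1-t=\int_s^12\sigma\,d\sigma$, and then use $\psi_j\sigma\le1$:
$$\frac{(1-t)^2\psi_j}{p_j(1)-p_j(s)}\le\int_s^1\frac{4\sigma^2\psi_j}{p_j'(\sigma)}\,d\sigma=\int_s^1\frac{\psi_j\,d\sigma}{3-2\psi_j\sigma}\le\int_s^1\frac{\psi_j\,d\sigma}{2-\psi_j\sigma}=\log\frac{2-\psi_js}{2-\psi_j}.$$
On the other hand,
$$\Big(\frac D\beta\Big)^2=\prod_j\frac{p_j(s)}{s^3p_j(1)}=\prod_j\frac{2-\psi_js}{2-\psi_j}.$$
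Summing the first display over $j$ gives (7). Each factor of the product is at most $2-s\le\min\{2,1/s\}$, which gives the last claim. ∎

We now define the *dithered schedule* of a design. Sensor $i$ and the estimator generate independent vectors $d(k)\sim\mathcal N(0,2W)$ from a shared seed. The estimate is
$$\hat x(k)=\begin{cases}\hat x_{\rm loc}(k),&\text{after a transmission},\\A\hat x(k-1)-d(k),&\text{otherwise}.\end{cases}\tag{11}$$
Starting from $\zeta(0)=0$ and $\Phi(0)=0$, the sensor computes
$$\epsilon=A\tilde x(k-1)+\delta(k)+d(k),\qquad z=A\zeta(k-1)+\delta(k),\qquad\Psi=A\Phi(k-1)A^\top+W.$$
When tested with $0<c<1$, it stays silent with probability (9), using the parameters (10) on the range of $\Sigma(k)$. It then sets
$$(\zeta(k),\Phi(k))=\begin{cases}(0,0),&\text{after a transmission},\\(z,\Psi),&\text{if blocked or if }c=1,\\(\rho z,t^2\Psi),&\text{otherwise}.\end{cases}$$

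This trigger requires one scalar root and does not involve the law of the innovations. If that law is known, the sensor may multiply (9) by $\beta/\mathbb E[w(u)\mid H]$. We call this the *calibrated* version.

**Theorem 2.** Let Assumption 2 hold and fix a design. Under its dithered schedule, each tested sensor is silent with probability at least $\beta_i(k)$ given the record, and
$$\mathbb E[\tilde x_i(k)\tilde x_i(k)^\top\mid H(k)]\le4\Lambda_i(k)\qquad\text{for all }i,k.\tag{12}$$
Under the calibrated version, (12) holds and the record has exactly the nominal law, so $J_T\le4J_T^0(\theta)$ for every $T$. For a scalar process, a different choice of dither and parameters gives $e$ in place of $4$.

*Proof.* Since $t^2\le c^2$, induction gives $0\le\Phi(k)\le\Lambda(k)$ and $0\le\Psi\le\Sigma(k)$. We prove the following two statements by induction on $k$:

(a) given $H(k)$ and $Y(k)$, we have $\tilde x(k)\sim\mathcal N\big(\zeta(k),\,4\Lambda(k)-2\Phi(k)\big)$;

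(b) $\mathbb E[\zeta(k)\zeta(k)^\top\mid H(k)]\le\Phi(k)$.

Note that $\zeta(k)$ is a function of $H(k)$ and $Y(k)$. Both statements are trivial at $k=0$ and after a transmission.

Assume them at $k-1$. Given $H(k-1)$ and $Y(k-1)$, the new measurement is independent of the sensor's seed. Hence (a) at $k-1$ remains true when we also condition on $y(k)$. The dither $d(k)$ is independent of all these variables. So, given $H(k-1)$ and $Y(k)$, the vector $\epsilon$ is Gaussian with mean $z$ and covariance
$$A\big(4\Lambda(k-1)-2\Phi(k-1)\big)A^\top+2W=4\Sigma(k)-2\Psi=\Gamma.$$
The innovation is conditionally centered, so the cross terms in $zz^\top$ have mean zero. Thus
$$\mathbb E[zz^\top\mid H(k-1)]\le A\Phi(k-1)A^\top+\mathbb E[\delta(k)\delta(k)^\top\mid H(k-1)]\le\Psi.\tag{13}$$
In particular, $z$ and $\epsilon$ lie in the range of $\Sigma(k)$ almost surely. By Lemma 1, the tests of other sensors change none of these facts. This proves (a) and (b) when the sensor is blocked or $c=1$.

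At a test with $0<c<1$, apply Lemmas 3 and 4 conditionally on the current record, with $\mathcal G$ generated by $Y(k)$. Property 2 gives the bound on the silence probability. After a silence, $\Gamma'=4\Lambda(k)-2\Phi(k)$, so Properties 1 and 3 give (a) and (b).

Calibration multiplies $\phi$ by a number at most one that is constant given the record. It makes the silence probability equal to $\beta$ and does not change the law given silence. In both versions, (a) and (b) bound the left side of (12) by $4\Lambda(k)-\Phi(k)$.

For a scalar process, take $d(k)\sim\mathcal N(0,W)$. Write $G(k)$ for the variance in (a), so that $\Gamma=A^2G(k-1)+W$. At a test, choose $t\in(0,1)$ with
$$te^{-(1-t)\Psi/\Gamma}=c^2,$$
and put $\Gamma'=t\Gamma$. Then (7) holds with equality for $\beta=c$. The same induction applies, with $G(k)$ equal to $0$, $\Gamma$ or $\Gamma'$ in the three cases.

Let $N(G,\Phi)=Ge^{\Phi/G}$, with $N(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. Therefore
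$$N(\Gamma,\Psi)\le A^2N\big(G(k-1),\Phi(k-1)\big)+eW,\qquad N(t\Gamma,t^2\Psi)=c^2N(\Gamma,\Psi).$$
Comparison with (3) gives $N(G(k),\Phi(k))\le e\Lambda(k)$. The conditional second moment of $\tilde x(k)$ is at most $G(k)+\Phi(k)\le N(G(k),\Phi(k))$, which completes the proof. ∎

The estimate (11) need not be the MMSE estimate, but its error bounds the MMSE from above.

**Remark 2.** Some factor larger than one is necessary. Let $\delta(1)=\pm1$ with equal probabilities, and test the sensor with $c=3/4$. Under any trigger, let $p_\pm$ be the two silence probabilities given the seed. Given the seed, every estimate has
$$\mathbb E[\tilde x^2\mathbf 1_{\rm silence}]\ge\frac{2p_+p_-}{p_++p_-}\ge p_++p_--1 .$$
If silence has probability $p\ge3/4$, the error given silence is thus at least $(2p-1)/p\ge2/3$, whereas $\Lambda(1)=9/16$. So no trigger achieves a constant below $32/27$ in Theorem 2.

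With noisy outputs and unbounded noise, Assumption 2 may fail. Observability can replace it, at the price of a larger $W_i$.

**Proposition 1.** In model (1), let every $(A_i,C_i)$ be observable. There are matrices $W_i$, depending only on $A_i,C_i,Q_i,R_i,\Pi_i$, for which the conclusions of Theorem 2 with the constant $4$ hold for all noise laws.

*Proof.* Put $m=n_i$. For $k>m$, observability gives a fixed linear predictor of $x(k)$ from $y(k-m),\dots,y(k-1)$ whose error $\eta(k)$ involves only the noises at those times. This error is independent of $H(k-m-1)$. For $k\le m$, put $\eta(k)=x(k)$ and read $H(k-m-1)$ as the empty record. Choose $P^\circ>0$ with $\operatorname{Cov}\eta(k)\le P^\circ$ for all $k$. Since
$$\mathbb E[\delta(k)\delta(k)^\top\mid Y(k-1)]\le\operatorname{Cov}(x(k)\mid Y(k-1))\le\mathbb E[\eta(k)\eta(k)^\top\mid Y(k-1)],$$
we have $\mathbb E[\delta(k)\delta(k)^\top\mid H(k-m-1)]\le P^\circ$.

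Set $L=\max\{6,2^{m/2}\}$ and $W=L^mP^\circ$. Assumption 2 was used only in (13), so suppose inductively that the proof of Theorem 2 is valid before slot $k$.

Consider an earlier test of this sensor with $0<c<1$. Given the measurements, it is silent with probability $\lambda w$, where $\lambda\in\{1,\beta/\bar w\}$ and $\bar w=\mathbb E[w\mid H]\in[\beta,D]$. Lemmas 3 and 4 give $\lambda w\ge c^{r/3}c^rc^{8/3}\ge c^{4r}$ and $\lambda\bar w\le c^{2r/3}$. Conditioning on the outcome therefore multiplies the law of the measurements by one of
$$\frac w{\bar w}\le\frac D\beta\le2^{r/2},\qquad\frac{1-\lambda w}{1-\lambda\bar w}\le\frac{1-c^{4r}}{1-c^{2r/3}}\le6.$$
All other tests leave that law unchanged. At most $m$ such factors separate $H(k-m-1)$ from $H(k-1)$. Hence $\mathbb E[\delta(k)\delta(k)^\top\mid H(k-1)]\le W$, which is what (13) requires. ∎

## IV. Parameter Design

### A. Design without the Noise Law

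Without calibration, a sensor may be silent more often than the design expects. Over a finite horizon, a simple pruning of the design makes this harmless.

**Theorem 3.** For every design $\theta$ and horizon $T$, there is a design computed from $\theta$, $T$ and the $A_i,W_i$ alone whose uncalibrated dithered schedule satisfies $J_T\le4J_T^0(\theta)$ for every noise obeying Assumption 2. If all processes are scalar, $4$ can be replaced by $e$.

*Proof.* The records up to slot $T$ form a finite tree whose internal nodes are tests. Let $V$ be the nominal conditional expectation of $\sum_{k,i}\operatorname{Tr}\Lambda_i(k)$ at a node. Visit the nodes from the leaves to the root. If $0<c<1$ and $V$ is larger after silence than after transmission, reset $c$ to zero.

This deletes the silent subtree, changes no matrix $\Lambda_i(k)$ elsewhere, and lowers $V$ at the node. At the end, the value at the root is at most $J_T^0(\theta)$. At every remaining test with $0<c<1$, the value after silence is at most the value after transmission.

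By Theorem 2, the true silence probability at each such test is at least the nominal one. Hence $V$ is a supermartingale under the true law, and $\mathbb E\sum_{k,i}\operatorname{Tr}\Lambda_i(k)\le J_T^0(\theta)$. Now apply (12) or its scalar version. ∎

### B. Optimality Gap

Let all processes be scalar and exactly measured. Define $J_T^*=\min_\theta J_T^0(\theta)$. The minimum exists because, for each of the finitely many choices of queues, the cost is a polynomial in the parameters $c$.

Let $M_T$ be the infimum, over all queue schedules and estimators, of the supremum of $J_T$ over reactive noises obeying Assumption 2.

**Theorem 4.** For scalar, exactly measured processes and all $n,A_i,W_i,T$,
$$\tfrac14J_T^*\le M_T\le eJ_T^*.$$
In particular, Theorem 3 applied to an optimal design gives a schedule whose worst-case cost is at most $4eM_T$.

*Proof.* Theorem 3 gives the upper bound. For the lower bound, fix a queue schedule and an estimator. We construct a noise and a design $\theta$ together, slot by slot. The design has the same queues, and its parameter $c$ at each test is the true silence probability given the record. Since $r=1$, the record has the nominal law of $\theta$.

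For one sensor, let $Z$ consist of its seed and its states up to its last transmission, counting time zero as a transmission. Let $f$ be the density of the current state given $Z$ and $H$. Put $m=\mathbb E[\|f\|_\infty\mid H]$, with $\|f\|_\infty=\infty$ if there is no density. We maintain
$$m\le(3\Lambda(k))^{-1/2}\tag{14}$$
at the end of each slot. This is vacuous when $\Lambda(k)=0$.

At the start of slot $k$, put $\ell=(3A^2\Lambda(k-1))^{1/2}$, so that $3\Sigma(k)=\ell^2+3W$.

*Case I: $\ell^2\le9W$.* Take $\delta(k)$ centered and uniform with variance $W$. Then $m\le(12W)^{-1/2}\le(3\Sigma(k))^{-1/2}$.

*Case II: $\ell^2>9W$.* Put $p=3W/\ell^2$. Let $\delta(k)$ be uniform on $[-\ell,\ell]$ with probability $p$, and zero otherwise. Its variance is $W$. By (14), the expected maximal density of $Ax(k-1)$ is at most $1/\ell$. Hence
$$m\le\frac{1-p}\ell+\frac p{2\ell}\le\frac1{\ell\sqrt{1+p}}=(3\Sigma(k))^{-1/2}.$$

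By Lemma 1, other sensors' tests do not change $m$. At the sensor's own test, let $\pi(Z)$ be the silence probability given $Z$ and $H$. Silence multiplies $f$ by at most $1/\pi(Z)$ and reweights the law of $Z$ by $\pi(Z)/c$. It therefore multiplies $m$ by at most $1/c$. This proves (14).

A density bounded by $B$ has second moment at least $1/(12B^2)$ about any point. Given the record, the data of other sensors are independent of this process. Jensen's inequality thus gives
$$\mathbb E[\tilde x(k)^2\mid H(k)]\ge\frac1{12m^2}\ge\frac{\Lambda(k)}4 .$$
Summing over sensors and slots gives $J_T\ge J_T^0(\theta)/4\ge J_T^*/4$. ∎

## V. Example

The cost of a time-based schedule does not depend on the noise law when the state is measured exactly. Theorem 2 is therefore most useful when event triggering gains more than its constant. We show that the gain can be arbitrarily large.

Take two exactly measured random walks with independent increments of variances $W_1=1$ and $W_2=q<1$. Suppose a time-based schedule gives sensor 2 exactly $N$ of $T$ slots. Sensor 1 then costs at least $N$. The times $0,\dots,T$ split into $N+1$ runs for sensor 2, so by convexity it costs at least $\frac q2\big(\frac{(T+1)^2}{N+1}-(T+1)\big)$. Minimizing over $N$ shows that the long-run average cost is at least $\sqrt{2q}-q/2$.

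Now let sensor 1 always come first, with $c=q^{1/4}$. Taking expectations in (3) gives the nominal average cost
$$\frac{c^3}{1-c^3}+\frac{q(1-c)}c\sim2q^{3/4}\qquad(q\to0).$$
The table evaluates these formulas.

| Schedule and noise | $q=10^{-4}$ | $q=10^{-8}$ |
|---|---|---|
| Any time-based schedule, any law | $\ge1.40\times10^{-2}$ | $\ge1.41\times10^{-4}$ |
| Theorem 1, any law in $\mathcal U$ | $1.90\times10^{-3}$ | $1.99\times10^{-6}$ |
| Theorem 2 (scalar, calibrated), any law | $\le5.17\times10^{-3}$ | $\le5.41\times10^{-6}$ |

The gain over time-based scheduling is at least of order $q^{-1/4}$, uniformly over the noise laws.

## VI. Conclusion

The covariance recursion of [1] is exact under the unimodality conditions of Assumption 1. With shared dither, it holds up to a factor four for all innovations with bounded conditional covariance.

Three questions remain open. The best constant in Theorem 2 is only known to lie between $32/27$ and $4$. The enlargement of $W_i$ in Proposition 1 depends on the system, and we do not know whether this can be avoided. The minimax lower bound is proved only for scalar, exactly measured processes.

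## References

[1] D. Han, J. Wu, Y. Mo, and L. Xie, "On stochastic sensor network scheduling for multiple processes," arXiv:1611.08222, 2016.

[2] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] S. Weerakkody, Y. Mo, B. Sinopoli, D. Han, and L. Shi, "Multi-sensor scheduling for state estimation with event-based, stochastic triggers," arXiv:1502.03068, 2015.

[4] J. Wu, X. Ren, D. Han, D. Shi, and L. Shi, "Finite-horizon Gaussianity-preserving event-based sensor scheduling in Kalman filter applications," *Automatica*, vol. 72, 2016.

[5] L. Xu, Y. Mo, and L. Xie, "Remote state estimation with stochastic event-triggered sensor schedule in the presence of packet drops," arXiv:1810.03310, 2018.

[6] Z. Hu, B. Chen, R. Wang, and L. Yu, "Remote state estimation with posterior-based stochastic event-triggered schedule," arXiv:2304.07972, 2023.

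[7] H. Yu, J. Shang, and T. Chen, "On stochastic and deterministic event-based state estimation," *Automatica*, 2021.

[8] X. Bian, H. Chen, and X. R. Li, "Exploration into optimal state estimation with event-triggered communication," arXiv:2309.08070, 2023.

[9] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[10] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

[11] R. Cogill, S. Lall, and J. P. Hespanha, "A constant factor approximation algorithm for event-based sampling," in *Proc. American Control Conf.*, 2007.

[12] R. A. Olshen and L. J. Savage, "A generalized unimodality," *J. Appl. Probab.*, vol. 7, 1970.

[13] M. Kanter, "Unimodality and dominance for symmetric random vectors," *Trans. Amer. Math. Soc.*, vol. 229, 1977.

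[14] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[15] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] V. Lyubashevsky, "Lattice signatures without trapdoors," in *Proc. EUROCRYPT*, 2012.

[17] C. Borell, "Convex set functions in $d$-space," *Period. Math. Hungar.*, vol. 6, 1975.

[18] M. Fradelizi, "Sections of convex bodies through their centroid," *Arch. Math.*, vol. 69, 1997.
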